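\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Dvoretzky--Kiefer--Wolfowitz Inequality with Optimal Exponent for Martingale Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martingale posteriors turn a predictive distribution, such as the output of a prior-data fitted network, into a posterior over distribution functions. For the widely used Gaussian copula update, existing exponential bounds treat one value of the distribution function at a time and ignore the copula correlation $\rho$. We prove that the Kolmogorov distance to the initial distribution ever exceeds $\eps$ with probability at most $C\exp\{-\pi\eps^2/(\arcsin(\rho^2)\sum_k\alpha_k^2)\}$, for every initial distribution and all learning rates $\alpha_k$. The exponent is optimal for every $\rho$, and $C$ depends only on a lower bound for $\rho$. For arbitrary martingale mixture updates, we obtain the optimal exponent $2\eps^2/\sum_k\alpha_k^2$ with an absolute prefactor.
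\end{abstract}

\section{Introduction}

A prior-data fitted network (PFN) maps a training set and a query point to an estimate of the posterior predictive distribution \citep{mueller2022,hollmann2025}. It does not say how uncertain the resulting quantiles or probabilities are. \citet{nagler2025} supply this uncertainty with a martingale posterior \citep{fong2023}. They start from the PFN output, apply random Gaussian copula updates, and treat the limit as a posterior draw.

Their main theoretical result, Proposition 3.3, bounds the deviation of this draw from the PFN output at a fixed label value. It is the basis for their choice of learning rate. The bound does not cover the distribution function as a whole, which is what credible bands and simultaneous inference on quantiles require. It is also the same for every copula correlation, although this parameter affects the posterior spread.

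In this article, we determine the optimal exponent in this bound and show that it remains valid uniformly over all label values. Uniformity costs only a constant factor in probability, as it does in the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality for empirical distribution functions \citep{dkw1956,massart1990}.

\paragraph{Our contributions}
\begin{enumerate}
\item We prove a sharp version of Hoeffding's lemma for the Gaussian copula update.
\item We establish a DKW inequality for the martingale posterior. It is uniform over label values and sampling steps, and holds for all square-summable learning rates.
\item We show that the exponent cannot be improved for any correlation, even for the polynomial learning rates used with PFNs.
\item We extend the inequality to all martingale mixture updates, give a version with numerical constants, and show that the point-mass update is extremal in the convex order.
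\end{enumerate}

\paragraph{Related work}
The copula update is due to \citet{hahn2018}. The closest results to ours are Proposition 1 of \citet{fong2023} and Proposition 3.3 of \citet{nagler2025}, both of which apply an Azuma--Hoeffding inequality at a single point. Limit theorems for predictive sequences are given by \citet{berti2004}, \citet{fortini2020}, and \citet{fongyiu2024}. More recently, \citet{frazier2026} and \citet{wang2026} studied concentration and asymptotic normality of general functionals under high-level conditions. These are large-sample results, whereas we seek an exponential bound for every sample size. For the Dirichlet process posterior, \citet{ray2021} prove uniform approximations by a Brownian bridge, using its conjugate structure. We are not aware of a DKW inequality for copula updates. The techniques we borrow are credited where they are used.

\section{Background}

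\subsection{Martingale posteriors for prior-data fitted networks}

Fix a training set of size $n\ge1$ and a feature value, and let $P_0$ be the predictive cumulative distribution function (CDF) returned by the PFN. All probabilities are conditional on these inputs, so $P_0$ is an arbitrary nonrandom CDF on $\R$.

Let $V,V_1,V_2,\dots$ be independent and uniform on $[0,1]$. Given deterministic learning rates $\alpha_k\in[0,1]$ and correlations $\rho_k\in(0,1]$, the Gaussian copula scheme is
\begin{equation}\label{eq:copula}
P_k(y)=(1-\alpha_k)P_{k-1}(y)+\alpha_kH_{\rho_k}(P_{k-1}(y),V_k),\qquad
H_\rho(u,v)=\Phi\biggl(\frac{\Phi^{-1}(u)-\rho\Phi^{-1}(v)}{\sqrt{1-\rho^2}}\biggr),
\end{equation}
where $\Phi$ is the standard normal CDF. The variable $V_k$ plays the role of the probability integral transform of the $k$th simulated label. We include the limiting case $H_1(u,v)=\ind\{v\le u\}$, which mixes $P_{k-1}$ with a point mass at a draw from $P_{k-1}$. Throughout, we assume
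\[
0<S^2:=\sum_{k\ge1}\alpha_k^2<\infty .
\]
The martingale posterior is the law of $P_\infty=\lim_kP_k$.

\subsection{Pointwise contraction}

\citet{nagler2025} take a constant correlation $\rho$ and, in our indexing,
\begin{equation}\label{eq:schedule}
\alpha_k=2^\beta(n+k)^{-\beta},\quad \beta>1/2,\qquad\text{so that}\quad
S^2\le \bar S_n^2:=\frac{2^{2\beta}}{2\beta-1}\,n^{1-2\beta}.
\end{equation}
They prove that, for each fixed $y$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
|P_\infty(y)-P_0(y)|\le \bar S_n\sqrt{2\log(2/\delta)} .
\end{equation}
One can make \eqref{eq:old} uniform in $y$ by a union bound over a grid, but this adds a factor of order $\sqrt{\log n}$ to the radius. The classical DKW inequality does not help directly, because each update in \eqref{eq:copula} is evaluated at the outcome of all previous ones.

\section{Uniform contraction of martingale posteriors}

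\subsection{Fluctuations of a single update}

Define
\[
\sigma_\rho^2=\frac{\arcsin(\rho^2)}{2\pi}\le\frac14 .
\]
This is the variance of $H_\rho(1/2,V)$; see \eqref{eq:variance} below. Our first result says that it is also a sub-Gaussian variance proxy for $H_\rho(u,V)$ at every $u$, including the values where this variable is skewed.

\begin{proposition}\label{prop:hoeffding}
For all $\rho\in(0,1]$, $u\in[0,1]$, and $\theta\in\R$,
\[
\E\exp\{\theta(H_\rho(u,V)-u)\}\le\exp(\sigma_\rho^2\theta^2/2).
\]
\end{proposition}

For $\rho=1$ this is the lemma of \citet{hoeffding1963} for a Bernoulli variable. The proof in Appendix~\ref{app:hoeffding} differentiates the left side with respect to $\rho^2$ and bounds the derivative at the least favorable $u$.

\subsection{Theoretical properties}

The following is our main result.

\begin{theorem}\label{thm:main}
Consider the scheme \eqref{eq:copula} with $\rho_k\ge\rho_0>0$, and let $s^2=\sum_k\alpha_k^2\sigma_{\rho_k}^2$. Then $P_k$ converges uniformly to a random CDF $P_\infty$ almost surely, and the following hold for all $\eps>0$.
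\begin{enumerate}
\item[(a)] For every $y\in\R$,
\[
\Pr\Bigl(\sup_{k\le\infty}|P_k(y)-P_0(y)|>\eps\Bigr)\le 2\exp\Bigl(-\frac{\eps^2}{2s^2}\Bigr).
\]
\item[(b)] There is a constant $C$, depending only on $\rho_0$, such that
\[
\Pr\Bigl(\sup_{k\le\infty}\,\sup_{y\in\R}|P_k(y)-P_0(y)|>\eps\Bigr)\le C\exp\Bigl(-\frac{\eps^2}{2s^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) follows quickly from Proposition~\ref{prop:hoeffding}. For part (b), put $a=\eps/s$ and split the probability scale into about $a^2$ cells. Within a cell, only \emph{losses} of probability mass need to be controlled. These are sub-Gaussian at every scale, even after a change of measure, so each cell behaves like a single point. It remains to pay for the number of cells. We gain one factor $1/a$ by comparison with a Gaussian walk on test functions close to the exponential. We gain another because only about $a$ cells, those near the median, contribute. The first gain is in the spirit of \citet{talagrand1995} and \citet{pinelis2006}. The second parallels the analysis of Gaussian processes near a point of maximal variance \citep{piterbarg1996}.

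\begin{corollary}\label{cor:pfn}
Take $\rho_k=\rho$, the schedule \eqref{eq:schedule}, and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\|P_\infty-P_0\|_\infty\le\eps_n:=\sqrt{\frac{\arcsin(\rho^2)}{2\pi}}\,
\sqrt{\frac{2^{1+2\beta}\log(C/\delta)}{2\beta-1}}\;n^{-\beta+1/2},
\]
and hence $P_0^{-1}(q-\eps_n)\le P_\infty^{-1}(q)\le P_0^{-1}(q+\eps_n)$ simultaneously for all $q\in(\eps_n,1-\eps_n)$. For the deviation at a single $y$, one can take $C=2$.
\end{corollary}

This follows from $s\le\sigma_\rho\bar S_n$ and the definition of the quantile function. Thus the rate $n^{-\beta+1/2}$ holds in Kolmogorov distance without a logarithmic loss.

\subsection{The role of \texorpdfstring{$\rho$}{rho}}

At a single point, Corollary~\ref{cor:pfn} multiplies the radius in \eqref{eq:old} by $\sigma_\rho$. This factor is about $0.47$ for $\rho=0.99$ and $0.33$ for $\rho=0.8$. Using only the range of the increments would give the factor $1/2$ for every $\rho$. The next result, proved in Appendix~\ref{app:optimal}, shows that $\sigma_\rho$ is the correct one.

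\begin{proposition}\label{prop:optimal}
Fix $\rho\in(0,1]$ and $\beta>1/2$, and take $\rho_k=\rho$ and the schedule \eqref{eq:schedule}. Let $P_0$ be continuous with $P_0(y_0)=1/2$. As $n\to\infty$,
\[
\{P_\infty(y_0)-P_0(y_0)\}/s\to_d\mathcal N(0,1).
\]
If $\rho=1$, then also $\liminf_n\Pr(\|P_\infty-P_0\|_\infty>as)\ge e^{-a^2/2}$ for every $a>0$.
\end{proposition}

By the first statement, neither part of Theorem~\ref{thm:main} holds with $2s^2$ replaced by a smaller multiple of $s^2$, whatever the prefactor. By the second, $C$ cannot be replaced by a function of $\eps/s$ that vanishes at infinity. Over the range $\rho\in[\rho_0,1]$, part (b) is therefore optimal up to the value of $C$.

\subsection{The role of the update}

Other copulas, data-driven correlations, and the recursion studied by \citet{fortini2020} are all instances of the following. We call $(P_k)$ a \emph{mixture scheme} if, for some filtration $(\F_k)$ and $\F_k$-measurable random CDFs $K_k$,
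\begin{equation}\label{eq:mixture}
P_k=(1-\alpha_k)P_{k-1}+\alpha_kK_k,\qquad \E[K_k(y)\mid\F_{k-1}]=P_{k-1}(y)\quad\text{for all }y .
\end{equation}
Among all such schemes, the point-mass update has the largest spread.

\begin{proposition}\label{prop:convex}
Let $(P_k)$ be a mixture scheme, and let $(P_k^*)$ follow \eqref{eq:copula} with $\rho_k=1$ and the same $P_0$ and $\alpha_k$. For every $N<\infty$, every Borel partition $A_1,\dots,A_m$ of $\R$, and every continuous convex function $\Psi$ on the simplex,
\[
\E\,\Psi(P_N(A_1),\dots,P_N(A_m))\le\E\,\Psi(P_N^*(A_1),\dots,P_N^*(A_m)).
\]
\end{proposition}

For $\alpha_k=1/(n+k)$, the scheme $(P_k^*)$ is the urn of \citet{blackwell1973}. In this sense, no mixture scheme with this learning rate is more dispersed than the Dirichlet process with base measure $nP_0$. The comparison also provides numerical constants.

\begin{theorem}\label{thm:general}
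There is an absolute constant $C$ with the following property. Every mixture scheme converges uniformly almost surely and satisfies, for all $r>0$,
\[
\Pr\Bigl(\sup_{k\le\infty}\|P_k-P_0\|_\infty>rS\Bigr)\le\min\{C,\;31r^2+7\}\,e^{-2r^2}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:convex} and~\ref{app:general}. The exponent $2r^2$ is optimal by Proposition~\ref{prop:optimal}.

\subsection{Computation}

Theorem~\ref{thm:general} gives a credible band that needs no simulation. Since $(31r^2+7)e^{-2r^2}<2e^{-r^2/2}$ for $r^2\ge2\log4$, this \emph{simultaneous} band is narrower than the \emph{pointwise} interval \eqref{eq:old} for all $n$ and all $\delta\le1/2$. At $\delta=0.1$, the radii are $1.88\bar S_n$ and $2.45\bar S_n$. The pointwise radius from Theorem~\ref{thm:main}(a) at $\rho=0.99$ is below $1.15\bar S_n$.

Because $P_0$ and the learning rates are arbitrary, the theorems also apply to the scheme restarted at step $N$. The truncation error $\|P_\infty-P_N\|_\infty$ thus obeys Corollary~\ref{cor:pfn} with $n+N$ in place of $n$. The inflated finite schedule that \citet{nagler2025} use in practice is covered by setting $\alpha_k=0$ for $k>N$.

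\section{Discussion}

Gaussian copula martingale posteriors concentrate around their starting point like the empirical CDF of $\pi/\{2\arcsin(\rho^2)S^2\}$ independent observations. This effective sample size describes the joint effect of correlation and learning rate. The upper bound requires neither small steps nor regularity of the initial distribution.

\paragraph{Limitations}
We do not determine the best prefactor in Theorem~\ref{thm:main}(b), and our proof does not keep it bounded as $\rho_0\to0$. For a fixed $\rho<1$, only the exponent is shown to be optimal. Like \eqref{eq:old}, our results describe the spread of the posterior around $P_0$. Frequentist coverage also depends on the accuracy of the PFN, which we do not study.

\appendix

\section{Proof of Proposition \ref{prop:hoeffding}}\label{app:hoeffding}

In all proofs, $Z$ is a standard normal variable, $\phi$ is its density, and $\xi_u=H_\rho(u,V)-u$. The positive constants $c,C$ may change from line to line.

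Fix $\theta\ne0$. For $t\in[0,1)$ and $u=\Phi(z)$, let $\zeta_t=(z+B_t)/\sqrt{1-t}$, where $B$ is a standard Brownian motion. Then $\Phi(\zeta_t)$ has the law of $H_{\sqrt t}(u,V)$, and It\^o's formula gives $d\Phi(\zeta_t)=\phi(\zeta_t)\,dB_t/\sqrt{1-t}$. Set
\[
\Lambda(t,u)=\log\E e^{\theta\Phi(\zeta_t)}-\theta u,\qquad \Lambda(t,0)=\Lambda(t,1)=0 .
\]
A second application of It\^o's formula, and differentiation under the expectation, yield
\begin{equation}\label{eq:derivs}
\partial_t\Lambda=\frac{\theta^2}{2(1-t)}\frac{\E[\phi(\zeta_t)^2e^{\theta\Phi(\zeta_t)}]}{\E e^{\theta\Phi(\zeta_t)}},\qquad
\partial_z\Lambda=\frac{\theta}{\sqrt{1-t}}\frac{\E[\phi(\zeta_t)e^{\theta\Phi(\zeta_t)}]}{\E e^{\theta\Phi(\zeta_t)}}-\theta\phi(z).
\end{equation}

\paragraph{Step 1: A common representation.}
Fix $t\in(0,1)$ and $z$, and define
\[
b=\frac{z\sqrt{1-t}}{t},\qquad h(x)=\theta\Phi(x)+bx,\qquad J(w)=\E e^{h(\sqrt wZ)},\qquad
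(v_0,v_1,v_2)=\Bigl(\frac t{1-t},\,t,\,\frac t{1+t}\Bigr).
\]
We have $\zeta_t\sim\mathcal N(bv_0,v_0)$ and $1/v_j=1/v_0+j$. Multiplying Gaussian densities gives
\begin{equation}\label{eq:product}
\E[\phi(\zeta_t)^je^{\theta\Phi(\zeta_t)}]=(2\pi)^{-j/2}(1+jv_0)^{-1/2}e^{-b^2v_0/2}J(v_j),\qquad j=0,1,2 .
\end{equation}
So \eqref{eq:derivs} becomes
\begin{equation}\label{eq:derivsJ}
\partial_t\Lambda=\frac{\theta^2}{4\pi\sqrt{1-t^2}}\frac{J(v_2)}{J(v_0)},\qquad
\partial_z\Lambda=\frac{\theta}{\sqrt{2\pi}}\biggl(\frac{J(v_1)}{J(v_0)}-e^{-z^2/2}\biggr).
\end{equation}

\paragraph{Step 2: $J$ is almost increasing.}
Let $\langle\cdot\rangle$ denote the mean under the density proportional to $e^{h(x)-x^2/(2w)}$, and let $R=J'(w)/J(w)$. The heat equation and Gaussian integration by parts give
\[
2R=\langle h''+h'^2\rangle,\qquad \langle x\rangle=w\langle h'\rangle,\qquad
\langle xh'\rangle=w\langle h''+h'^2\rangle=2wR .
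\]
Since $h''=-x(h'-b)$, we get $2R=\langle h'^2\rangle-2wR+bw\langle h'\rangle$. Therefore
\[
2(1+w)R=\langle h'^2+bwh'\rangle\ge-b^2w^2/4 .
\]
For $w\le t$ this implies $R\ge-b^2t^2/8\ge-z^2/8$. Integrating over $[v_2,v_1]$, which has length at most one, gives
\begin{equation}\label{eq:almost}
J(v_2)\le e^{z^2/8}J(v_1).
\end{equation}

\paragraph{Step 3: The least favorable $u$.}
Let $\Lambda^*(t)=\max_{u\in[0,1]}\Lambda(t,u)$. For $t\in(0,1)$, the function $\Lambda(t,\cdot)$ is continuous, vanishes at the endpoints, and is positive in between. Every maximizer $u=\Phi(z)$ is thus interior, and by \eqref{eq:derivsJ} it satisfies
\begin{equation}\label{eq:stationary}
J(v_1)=e^{-z^2/2}J(v_0).
\end{equation}
By \eqref{eq:derivs}, $0\le\partial_t\Lambda\le\theta^2/(1-t)$, so $\Lambda^*$ is locally Lipschitz on $[0,1)$. If $\Lambda^*$ is differentiable at $t$ and $u$ is a maximizer at $t$, then $\Lambda^*-\Lambda(\cdot,u)$ has a minimum at $t$. Hence \eqref{eq:derivsJ}--\eqref{eq:stationary} give
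\begin{equation}\label{eq:envelope}
\frac{d}{dt}\Lambda^*(t)=\partial_t\Lambda(t,u)\le\frac{\theta^2}{4\pi\sqrt{1-t^2}}\,e^{-3z^2/8}.
\end{equation}
Bound the last factor by one and integrate from $\Lambda^*(0)=0$ to obtain $\Lambda^*(\rho^2)\le\sigma_\rho^2\theta^2/2$ for $\rho<1$. The case $\rho=1$ follows by bounded convergence. \qed

\medskip
For the uniform bound we need a small improvement, which comes from the factor just dropped.

\begin{lemma}\label{lem:quartic}
For $\rho_0\in(0,1]$ and $\theta_1>0$ there is $c>0$ such that $\log\E e^{\theta\xi_u}\le\sigma_\rho^2\theta^2/2-c\theta^4$ for all $\rho\in[\rho_0,1]$, $u\in[0,1]$, and $\theta\in[0,\theta_1]$.
\end{lemma}

\begin{proof}
Let $\theta>0$ and $t\in[\rho_0^2/4,\rho_0^2/2]$, and let $u=\Phi(z)$ be a maximizer at $t$. We have $J(w)=e^{b^2w/2}\E e^{\theta\Phi(bw+\sqrt wZ)}$ and $b^2(v_0-v_1)=z^2$. So \eqref{eq:stationary} reads
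\[
\E e^{\theta\Phi(bv_0+\sqrt{v_0}Z)}=\E e^{\theta\Phi(bv_1+\sqrt{v_1}Z)} .
\]
Both shifts $bv_0,bv_1$ are at most $\sqrt2|z|$ in absolute value, and $e^{\theta\Phi}$ is $\theta e^{\theta_1}$-Lipschitz. Put $G_j=\Phi(\sqrt{v_j}Z)-1/2$. These variables are symmetric, and $|G_0|>|G_1|$ almost surely. Removing the shifts gives
\[
C\theta|z|\ge e^{\theta/2}\,\E[\cosh(\theta G_0)-\cosh(\theta G_1)]\ge\tfrac12\theta^2\,\E[G_0^2-G_1^2]\ge c\theta^2,
\]
where the last step uses continuity in $t$ on a compact interval. Thus $|z|\ge c\theta$, and $e^{-3z^2/8}\le1-c\theta^2$ for these $t$. Integrating \eqref{eq:envelope} proves the claim for $\rho<1$, and $\rho=1$ is again a limit.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix, constants depend only on $\rho_0$. It suffices to prove (a) and (b) with the supremum over $k<\infty$. Indeed, applying (b) conditionally to the scheme restarted at step $N$ shows that $\sup_{k,l\ge N}\|P_k-P_l\|_\infty\to0$ in probability. This sequence decreases in $N$, so it converges almost surely. The uniform limit $P_\infty$ is then a CDF and inherits the bounds.

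By Proposition~\ref{prop:hoeffding}, $\exp\{\lambda(P_k(y)-P_0(y))-\frac12\lambda^2\sum_{i\le k}\alpha_i^2\sigma_{\rho_i}^2\}$ is a nonnegative supermartingale for every $\lambda\in\R$. Ville's maximal inequality with $\lambda=\pm\eps/s^2$ gives (a). The rest of this appendix proves (b).

\subsection{Reduction to one-sided deviations at a fixed time}\label{app:reduction}

Let $(U_k)$ be a mixture scheme on $[0,1]$ with $U_0(u)=u$. We call it \emph{admissible} if, for every $k$ and $u$, the conditional law of $K_k(u)$ given $\F_{k-1}$ is almost surely below the law of $H_{\rho_k}(p,V)$ in the convex order, where $p=U_{k-1}(u)$. That is, every convex function has a smaller or equal mean under the first law.

Running \eqref{eq:copula} from the uniform CDF gives an admissible scheme with $P_k=U_k\circ P_0$, so that $\|P_k-P_0\|_\infty\le\|U_k-U_0\|_\infty$. Admissibility is preserved by reflecting all distributions through $u\mapsto1-u$. This holds because a fixed point is almost surely not an atom, and $1-H_\rho(1-p,V)$ has the law of $H_\rho(p,V)$. Reflection exchanges $\sup_u\{U_k(u)-u\}$ and $\sup_u\{u-U_k(u)\}$. By Jensen's inequality, admissibility is also preserved by stopping, that is, by setting $K_k=U_{k-1}$ after a stopping time.

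We stop when $\sup_u\{U_k(u)-u\}$ first exceeds $\eps$ and truncate at a finite $N$, which can only decrease $s$. It remains to show that every admissible scheme satisfies
\begin{equation}\label{eq:goal}
\Pr\Bigl(\sup_u\{U_N(u)-u\}>\eps\Bigr)\le Ce^{-\eps^2/(2s^2)},\qquad s^2=\sum_{k\le N}\alpha_k^2\sigma_{\rho_k}^2>0 .
\end{equation}

\subsection{Two auxiliary results}

For $0<\kappa\le1/4$, let $\mathcal C_\kappa$ be the class of functions $f(x)=e^xg(x)$, where $g$ is positive, four times continuously differentiable, and $|g^{(j)}|\le\kappa g$ for $j=1,\dots,4$. Every $f\in\mathcal C_\kappa$ is convex and satisfies $0<(\log f)'\le2$. The class is closed under translations, positive multiples, and convolution with Gaussian laws.

\begin{lemma}\label{lem:gauss}
There are $\kappa\in(0,1/4]$ and $c_0>0$ such that, for all $f\in\mathcal C_\kappa$, $\rho\in[\rho_0,1]$, $u\in[0,1]$, $x\in\R$, and $\theta\ge0$,
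\[
\E f(x+\theta\xi_u)\le e^{-c_0\theta^2\eta(u,\theta)}\,\E f(x+\theta\sigma_\rho Z),\qquad
\eta(u,\theta)=\min\{1,(|u-\tfrac12|+\theta)^2\}.
\]
\end{lemma}

\begin{proof}
We may assume $x=0$ and $g(0)=1$, so that $e^{-\kappa|y|}\le g(y)\le e^{\kappa|y|}$. Write $\sigma=\sigma_\rho$, $d=|u-1/2|$, and $\theta_1=24/\sigma_{\rho_0}^2$.

Suppose first that $\theta\ge\theta_1$. We have $\E f(\theta\xi_u)\le e^{2\theta}$, and by Jensen's inequality
\[
\E f(\theta\sigma Z)=e^{\theta^2\sigma^2/2}\,\E g(\theta^2\sigma^2+\theta\sigma Z)\ge e^{\theta^2\sigma^2/4-\theta}.
\]
The ratio is at most $e^{3\theta-\theta^2\sigma^2/4}\le e^{-\theta^2\sigma_{\rho_0}^2/8}$, as required.

Now let $\theta\le\theta_1$. It\^o's isometry and \eqref{eq:product}, which also holds for $\theta=0$, give
\begin{equation}\label{eq:variance}
\E\xi_u^2=\int_0^{\rho^2}\frac{e^{-z^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt,\qquad z=\Phi^{-1}(u).
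\end{equation}
Both $1-e^{-z^2/(1+t)}$ and $d^2$ are comparable to $\min\{z^2,1\}$, so $cd^2\le\sigma^2-\E\xi_u^2\le Cd^2$. Since $H_\rho$ is monotone in its first argument, $\E|\xi_u-\xi_{u'}|\le2|u-u'|$. As $|\xi_u|\le1$ and $\xi_{1/2}$ is symmetric, it follows that $|\E\xi_u^3|\le6d$.

Define $\Delta(\psi)=\E\psi(\theta\sigma Z)-\E\psi(\theta\xi_u)$. If $|\psi^{(j)}(y)|\le Me^{2|y|}$ for $j=0,\dots,4$, a third-order Taylor expansion at zero gives
\begin{equation}\label{eq:taylor}
\bigl|\Delta(\psi)-\tfrac12\psi''(0)\theta^2(\sigma^2-\E\xi_u^2)\bigr|\le CM(\theta^3d+\theta^4).
\end{equation}
For $\psi=\exp$, Young's inequality turns this into $\Delta(\exp)\ge c\theta^2d^2-C\theta^4$. Lemma~\ref{lem:quartic} and $\log\E e^{\theta\xi_u}\ge0$ give $\Delta(\exp)\ge c\theta^4$. A convex combination with small weight on the first bound yields
\[
\Delta(\exp)\ge c\theta^2(d+\theta)^2 .
\]
The function $\psi(y)=f(y)-e^y=e^y(g(y)-1)$ meets the condition for \eqref{eq:taylor} with $M=16\kappa$, because $|g(y)-1|$ and $|g^{(j)}(y)|$ are at most $\kappa e^{|y|}$. Hence $|\Delta(f-\exp)|\le C\kappa\theta^2(d+\theta)^2$. None of these constants depends on $\kappa$. For small enough $\kappa$ we therefore get $\Delta(f)\ge c\theta^2\eta(u,\theta)$. Since $\E f(\theta\sigma Z)\le C$, the ratio $\E f(\theta\xi_u)/\E f(\theta\sigma Z)$ is at most $1-c\theta^2\eta(u,\theta)$.
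\end{proof}

The second lemma shows that the loss of mass from an interval is sub-Gaussian, with variance proportional to the length of the interval.

\begin{lemma}\label{lem:loss}
Let $(U_k)$ be a mixture scheme on $[0,1]$ with $U_0(u)=u$. Let $L_k$ be $\F_k$-measurable with $\E[L_k\mid\F_{k-1}]=1$ and $L_k\ge e^{-\gamma_k}$ for constants $\gamma_k\ge0$, and let $Q$ have density $\prod_{k\le N}L_k$. For every interval $I\subseteq[0,1]$ and $\mu\ge0$,
\[
\E_Q\exp\{\mu(|I|-U_N(I))\}\le\exp\Bigl\{|I|\sum_{k\le N}\bigl(\tfrac12\mu^2\alpha_k^2+\mu\alpha_k\gamma_k\bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Define $\mu_N=\mu$ and $\mu_{k-1}=(1-\alpha_k)\mu_k+e^{-\gamma_k}(1-e^{-\alpha_k\mu_k})\in[0,\mu_k]$. We have $\E_Q[K_k(I)\mid\F_{k-1}]\ge e^{-\gamma_k}U_{k-1}(I)$, and $e^{-\nu x}\le1-(1-e^{-\nu})x$ for $x\in[0,1]$. With $\nu=\alpha_k\mu_k$, these give
\[
\E_Q[e^{-\mu_kU_k(I)}\mid\F_{k-1}]\le e^{-\mu_{k-1}U_{k-1}(I)} .
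\]
So the expectation in the claim is at most $e^{(\mu-\mu_0)|I|}$. Finally,
\[
\mu_k-\mu_{k-1}=(\nu-1+e^{-\nu})+(1-e^{-\gamma_k})(1-e^{-\nu})\le\nu^2/2+\gamma_k\nu,\qquad \nu\le\alpha_k\mu . \qedhere
\]
\end{proof}

\subsection{Proof of the one-sided bound}

We now prove \eqref{eq:goal}. We may assume $\eps\le1$ and $a:=\eps/s\ge1$. Put $\lambda=a^2/\eps\ge1$ and $\theta_k=\lambda\alpha_k$. Then
\begin{equation}\label{eq:scaling}
\sum_{k\le N}\theta_k^2\sigma_{\rho_k}^2=a^2,\qquad 4a^2\le\sum_{k\le N}\theta_k^2\le a^2/\sigma_{\rho_0}^2 .
\end{equation}
Let $m=\lceil a^2\rceil$ and $u_j=j/m$. Fix $j\in\{1,\dots,m\}$, write $d_j=|u_j-1/2|$, and define
\begin{gather*}
X_k=\lambda\{U_k(u_j)-u_j\},\qquad A=\sum_{k\le N}\theta_k^2\,\eta(U_{k-1}(u_j),\theta_k),\\
W=\sup_{u_{j-1}\le u\le u_j}\lambda\{U_N(u)-u\}-X_N\ge0 .
\end{gather*}
The event in \eqref{eq:goal} is the union over $j$ of the events $E_j=\{X_N+W>a^2\}$.

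\paragraph{Step 1: Oscillation within a cell.}
We claim that every measure $Q$ as in Lemma~\ref{lem:loss} with $\gamma_k=2\theta_k$ satisfies
\begin{equation}\label{eq:osc}
\E_Qe^{2W}\le C .
\end{equation}
Put $D(I)=\lambda(|I|-U_N(I))$, so that $W=\sup_uD((u,u_j])$. For $\ell\ge0$, split $(u_{j-1},u_j]$ into $2^\ell$ equal half-open intervals, and let $D_\ell$ be the largest value of $D(I)^+$ among them. If $u$ is an endpoint of such an interval, then $(u,u_j]$ is a disjoint union of at most one interval from each level. By right-continuity, $W\le\sum_\ell D_\ell$.

Let $w_\ell=(1-2^{-1/2})2^{-\ell/2}$, so that $\sum_\ell w_\ell=1$, and let $p_\ell=2/w_\ell\ge2$. For $I$ at level $\ell$, Lemma~\ref{lem:loss} with $\mu=p_\ell\lambda$ and \eqref{eq:scaling} give
\[
\log\E_Qe^{p_\ell D(I)}\le\frac{2^{-\ell}}{m}\Bigl(\frac{p_\ell^2}2+2p_\ell\Bigr)\sum_{k\le N}\theta_k^2\le\frac{2p_\ell^22^{-\ell}}{\sigma_{\rho_0}^2}=C .
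\]
Thus $\E_Qe^{p_\ell D_\ell}\le C2^\ell$. H\"older's inequality and monotone convergence give $\E_Qe^{2W}\le\prod_\ell(C2^\ell)^{w_\ell}$, which proves \eqref{eq:osc}.

\paragraph{Step 2: Change of measure.}
Take $\kappa$ and $c_0$ from Lemma~\ref{lem:gauss}, and let $g(x)=1/\{1+(\kappa x/24)^2\}$. The $i$th derivative of $1/(1+x^2)$ is at most $i!/(1+x^2)$ in absolute value, so $f(x)=e^xg(x)$ belongs to $\mathcal C_\kappa$. The same is true of
\[
F_k(x)=\E f(x-a^2+\tau_kZ),\qquad \tau_k^2=\sum_{k<i\le N}\theta_i^2\sigma_{\rho_i}^2 .
\]
Since $\tau_0=a$ and $g$ is integrable,
\[
F_0(0)=e^{-a^2/2}\,\E g(aZ)\le Ca^{-1}e^{-a^2/2}.
\]
We have $X_k=X_{k-1}+\theta_k\{K_k(u_j)-U_{k-1}(u_j)\}$. Admissibility, convexity of $F_k$, and Lemma~\ref{lem:gauss} give
\begin{equation}\label{eq:super}
\E[F_k(X_k)\mid\F_{k-1}]\le\exp\{-c_0\theta_k^2\eta(U_{k-1}(u_j),\theta_k)\}\,F_{k-1}(X_{k-1}).
\end{equation}
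Define $Q$ through $L_k=F_k(X_k)/\E[F_k(X_k)\mid\F_{k-1}]$. Given $\F_{k-1}$, the variable $X_k$ lies in an interval of length $\theta_k$. As $\log F_k$ is $2$-Lipschitz, $L_k\ge e^{-2\theta_k}$, and \eqref{eq:osc} applies. Iterating \eqref{eq:super} yields
\[
F_N(X_N)e^{c_0A}\le F_0(0)\prod_{k\le N}L_k .
\]
On $E_j$ we have $1=f(0)\le f(X_N-a^2+W)\le F_N(X_N)e^{2W}$. Therefore
\begin{equation}\label{eq:cell}
\E[\ind_{E_j}e^{c_0A}]\le F_0(0)\,\E_Qe^{2W}\le Ca^{-1}e^{-a^2/2}.
\end{equation}

\paragraph{Step 3: Cells away from the median.}
We show that
\begin{equation}\label{eq:local}
\Pr\bigl(E_j\cap\{A<a^2d_j^2/200\}\bigr)\le Ce^{-a^2}.
\end{equation}
The event is empty if $d_j=0$, so let $d_j>0$. By \eqref{eq:osc} with $L_k=1$, we have $\Pr(W\ge a^2/2)\le Ce^{-a^2}$. It remains to consider the event on which $X_N\ge a^2/2$ and $A<a^2d_j^2/200$.

Call step $k$ \emph{central} if $|U_{k-1}(u_j)-1/2|+\theta_k\le d_j/2$. This is determined by $\F_{k-1}$. Let $Y_k$ and $T_k$ be the sums of $X_i-X_{i-1}$ and of $\theta_i^2$, respectively, over the non-central steps $i\le k$, and let $Y^*=\max_{k\le N}|Y_k|$. A non-central step has $\eta\ge d_j^2/4$. On our event this forces $T_N<a^2/50$, so by \eqref{eq:scaling} some step is central.

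Let $k_1$ and $k_2$ be the first and last central steps. Since $\alpha_k\le\theta_k$, both $U_{k_1-1}(u_j)$ and $U_{k_2}(u_j)$ lie within $d_j/2$ of $1/2$. It follows that $Y^*\ge|Y_{k_1-1}|=|X_{k_1-1}|\ge\lambda d_j/2$, and
\[
a^2/2\le X_N=Y_{k_1-1}+(X_{k_2}-X_{k_1-1})+(Y_N-Y_{k_2})\le3Y^*+\lambda d_j\le5Y^* .
\]
By Hoeffding's lemma, the two processes $\exp(\pm20Y_k-50T_k)$ are nonnegative supermartingales starting at one. Because $Y^*\ge a^2/10$ and $T_N<a^2/50$, one of them reaches $e^{a^2}$. By Ville's inequality this has probability at most $2e^{-a^2}$, which proves \eqref{eq:local}.

\paragraph{Step 4: Summation.}
Combining \eqref{eq:cell} and \eqref{eq:local},
\[
\Pr(E_j)\le Ca^{-1}e^{-a^2/2}e^{-c_0a^2d_j^2/200}+Ce^{-a^2}.
\]
Since $m\le2a^2$, comparison with an integral gives $\sum_je^{-c_0a^2d_j^2/200}\le C(1+m/a)\le Ca$. Hence
\[
\sum_{j=1}^m\Pr(E_j)\le Ce^{-a^2/2}+Ca^2e^{-a^2}\le Ce^{-a^2/2}.
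\]
This proves \eqref{eq:goal} and the theorem. \qed

\section{Proof of Proposition \ref{prop:optimal}}\label{app:optimal}

Write $P_k=U_k\circ P_0$ as above. We use the martingale central limit theorem in the following form \citep[Chapter 3]{hall1980}. If the entries of a martingale difference array are bounded by constants tending to zero, and the sum of their conditional variances converges in probability to a constant $v$, then the row sums converge in law to $\mathcal N(0,v)$. Infinite rows can be truncated where the remaining variance is negligible.

Fix $u_1,\dots,u_m\in[0,1]$. Under \eqref{eq:schedule}, $s$ is of order $n^{1/2-\beta}$, so $s\to0$ and $\max_k\alpha_k/s\to0$. The martingales $\{U_k(u_i)-u_i\}/s$ have total conditional covariances
\[
s^{-2}\sum_k\alpha_k^2\,\Gamma(U_{k-1}(u_i),U_{k-1}(u_j)),\qquad \Gamma(u,u')=\E[\xi_u\xi_{u'}].
\]
The function $\Gamma$ is continuous, and $\sup_k|U_k(u_i)-u_i|\to0$ in probability by Theorem~\ref{thm:main}(a). So these covariances converge in probability to $\Gamma(u_i,u_j)/\sigma_\rho^2$. By the Cram\'er--Wold device, $(\{U_\infty(u_i)-u_i\}/s)_{i\le m}$ is asymptotically centered normal with these covariances. Since $\Gamma(1/2,1/2)=\sigma_\rho^2$ by \eqref{eq:variance}, the first claim follows.

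For $\rho=1$, the limiting covariance is that of $2B^\circ$, where $B^\circ$ is a Brownian bridge. Continuity of $P_0$ gives $\|P_\infty-P_0\|_\infty\ge\max_i\{U_\infty(u_i)-u_i\}$ for $u_i\in(0,1)$. Letting the points become dense, the limit inferior is at least $\Pr(\sup_uB^\circ(u)>a/2)=e^{-a^2/2}$. \qed

\section{Proof of Proposition \ref{prop:convex}}\label{app:convex}

Let $e_1,\dots,e_m$ be the vertices of the simplex. The vector $(P_k^*(A_i))_i$ is a Markov chain with transition operators $T_{\alpha_k}$, where
\[
T_\alpha\Psi(p)=\sum_ip_i\Psi((1-\alpha)p+\alpha e_i).
\]
Call a continuous function \emph{axially convex} if it is convex on every segment parallel to some $e_i-e_j$. This notion is used for Bernstein polynomials by \citet{sauer1991}, and the next calculation appears for Dirichlet bandits in \citet{yu2011}.

We first show that $T_\alpha$ preserves axial convexity. Consider a segment on which $p_i=x$, $p_j=w-x$, and the other coordinates are fixed. The terms of $T_\alpha\Psi$ with index outside $\{i,j\}$ are convex in $x$. The other two terms sum to
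\[
x\,\psi(\bar x+\alpha)+(w-x)\,\psi(\bar x),\qquad \bar x=(1-\alpha)x,
\]
where $\psi$ is the restriction of $\Psi$ to a segment parallel to $e_i-e_j$. If $\psi$ is smooth, the second derivative of this sum is
\[
(1-\alpha)^2\{x\psi''(\bar x+\alpha)+(w-x)\psi''(\bar x)\}+2(1-\alpha)\{\psi'(\bar x+\alpha)-\psi'(\bar x)\}\ge0 .
\]
The general case follows by uniform approximation of $\psi$ with smooth convex functions.

Next, every axially convex $\Psi$ satisfies
\[
\Psi((1-\alpha)p+\alpha q)\le\sum_iq_i\Psi((1-\alpha)p+\alpha e_i)
\]
for all $p,q$ in the simplex. To see this, use induction on the number of positive coordinates of $q$. If $q_i,q_j>0$, then $q$ is a convex combination of the two vectors that put the whole mass $q_i+q_j$ on $i$ or on $j$. These differ by a multiple of $e_i-e_j$, and the right side is linear in $q$.

Taking $q=(K_k(A_i))_i$ and using \eqref{eq:mixture} gives
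\[
\E[\Psi((P_k(A_i))_i)\mid\F_{k-1}]\le T_{\alpha_k}\Psi((P_{k-1}(A_i))_i).
\]
By backward induction, the left side of the claim is at most $T_{\alpha_1}\cdots T_{\alpha_N}\Psi((P_0(A_i))_i)$, which is the right side. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Apply the Markov kernel $y\mapsto\mathrm{Uniform}[P_0(y-),P_0(y)]$ to all distributions in \eqref{eq:mixture}. This gives a mixture scheme $(U_k)$ on $[0,1]$ with $U_0(u)=u$. We have $U_k(P_0(y))\ge P_k(y)$, and both sides have mean $P_0(y)$, so they agree almost surely. Using rational $y$, we get $\|P_k-P_0\|_\infty\le\|U_k-U_0\|_\infty$.

A variable in $[0,1]$ is below the Bernoulli variable with the same mean in the convex order. So $(U_k)$ is admissible with $\rho_k=1$, and $s^2=S^2/4$. Appendix~\ref{app:main} with $\rho_0=1$ gives the bound $Ce^{-2r^2}$ and uniform convergence.

It remains to prove the numerical bound. For $r\le1$ it is trivial, because then $e^{2r^2}\le1+(e^2-1)r^2$. Let $r\ge1$, and put
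\[
q=r-\frac1{4r}\ge\frac34,\qquad b=qS,\qquad M_k=\sup_u\{u-U_k(u)\}.
\]
Fix $N$ so large that some $\alpha_k$ with $k\le N$ is positive. Let $R(u)=u-U_N^*(u)$ and $M^*=\sup_uR(u)$, where $(U_k^*)$ is the point-mass scheme started from $U_0$. The sequence $(M_k-b)^+$ is a submartingale. Doob's inequality and Proposition~\ref{prop:convex}, applied on finer and finer dyadic partitions, give
\begin{equation}\label{eq:doob}
\Pr\Bigl(\max_{k\le N}M_k>rS\Bigr)\le\frac{\E(M_N-b)^+}{rS-b}\le\frac{4r}S\,\E(M^*-b)^+ .
\end{equation}

Each point-mass update either picks an existing atom, with probability equal to its weight, or creates an atom at a new uniform location. By induction,
\[
R(u)=wu-\sum_iw_i\ind\{\omega_i\le u\},\qquad w=1-\prod_{k\le N}(1-\alpha_k)>0,
\]
where the sum is finite and, given the weights $w_i$, the locations $\omega_i$ are independent and uniform. The running maximum of $R$ grows at rate $w$ when $R$ attains it and is constant otherwise. Hence
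\[
(M^*-b)^+=w\int_0^1\ind\Bigl\{R(u)=\sup_{v\le u}R(v),\ R(u)>b\Bigr\}\,du .
\]
We use the ballot theorem of \citet{takacs1967}: if $\chi(v)=\sum_ic_i\ind\{t_i\le v\}$ is a finite sum with constants $c_i\ge0$ and independent $t_i\sim\mathrm{Uniform}[0,u]$, then $\Pr(\chi(v)\le v\text{ for all }v\le u)=(1-\chi(u)/u)^+$. Condition on the weights and on the set $\{i:\omega_i\le u\}$, and take $c_i=w_i/w$ and $t_i=u-\omega_i$ for $i$ in this set. The conditional probability that $R(u)=\sup_{v\le u}R(v)$ is then $R(u)^+/(wu)$. Therefore
\begin{equation}\label{eq:ballot}
\E(M^*-b)^+=\int_0^1\E[R(u)\ind\{R(u)>b\}]\,\frac{du}u .
\end{equation}

Put $v_u=S^2\min\{u,1/4\}$. Lemma~\ref{lem:loss} with $L_k=1$ and $\gamma_k=0$, together with Hoeffding's lemma, gives $\E e^{\mu R(u)}\le e^{\mu^2v_u/2}$ for $\mu\ge0$. Take $\mu=b/v_u$. Since $b^2\ge v_u$, we have $\mu\ge1/b$, and so $x\ind\{x>b\}\le be^{\mu(x-b)}$. The expectation inside the integral in \eqref{eq:ballot} is thus at most $be^{-b^2/(2v_u)}$. Splitting the integral at $u=1/4$,
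\[
\E(M^*-b)^+\le b\Bigl(\int_{2q^2}^\infty\frac{e^{-x}}x\,dx+e^{-2q^2}\log4\Bigr)\le be^{-2q^2}\Bigl(\frac1{2q^2}+\log4\Bigr).
\]
We have $4rq=4r^2-1$, $2r/q\le8/3$, and $2q^2\ge2r^2-1$. So \eqref{eq:doob} is at most
\[
e\,\{8/3+(4r^2-1)\log4\}\,e^{-2r^2}\le\tfrac12(31r^2+7)\,e^{-2r^2}.
\]
Let $N\to\infty$ and add the same bound for the reflected scheme. \qed

\end{document}
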